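# The Optimal Ratio for One-Pass Pruning of Large Ground Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruning algorithm shrinks a ground set to a small subset that still contains a good solution for every knapsack budget in a given range. For monotone objectives with diminishing-returns ratio $\gamma$, the one-pass algorithm of Nath and Kuhnle is guaranteed to retain a fraction of the optimum that is at most $\gamma^6/6$, and about $1/24$ when $\gamma=1$. We show that the best possible fraction is exactly $\gamma/(1+\gamma)$. A deterministic one-pass algorithm comes within a factor $1-\varepsilon$ of it for all budgets at once, with arbitrary real costs and no budget violation. The size of its output does not depend on the size of the ground set, and is optimal up to a factor depending on $\varepsilon$ and $\gamma$. Conversely, any larger fraction requires holding a constant fraction of the ground set, even with unlimited queries to feasible and infeasible sets.

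## 1 INTRODUCTION

Choosing features, documents or seed users often means selecting a few items from a collection that is too large for an exact solver. One remedy is to scan the collection once and discard most of it. What remains is most useful if it serves many budgets, since the budget may not be known at the time of the scan.

Let $f$ be a monotone objective on a ground set $\mathcal U$ of size $n$, and let $c$ be a positive modular cost function. For $X\subseteq\mathcal U$, write $f_\kappa(X)=\max\{f(S):S\subseteq X,\ c(S)\le\kappa\}$. We study the pruning problem of Nath and Kuhnle [1], in the model in which their algorithm operates.

**Problem definition (One-pass pruning).** The elements of $\mathcal U$ arrive once, in arbitrary order. An algorithm may query $f$ on any set of elements that it holds, including the arriving one. Discarded elements never return. The algorithm has *ratio* $\alpha$ if the set $\mathcal U'$ held at the end satisfies
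$$f_\kappa(\mathcal U')\ge\alpha f_\kappa(\mathcal U)\qquad\text{for every }\kappa\in[\kappa_{\min},\kappa_{\max}].$$
The number of elements held should depend at most polylogarithmically on $n$.

The algorithm QuickPrune of [1] has a constant ratio when $f$ is $\gamma$-submodular and optimal solutions have no huge items. Its authors ask for a better ratio and for impossibility results. This leads to two questions:

> *What is the best ratio of one-pass pruning, as a function of $\gamma$? How many elements must be kept to attain it?*

**Contributions.** We answer both. Let $c_{\min}$ be the minimum cost, $K=\kappa_{\max}/c_{\min}$ and $r=2\kappa_{\max}/\kappa_{\min}$. The table compares the guarantees under the hypotheses of [1], with $\varepsilon$, $\gamma$ and the no-huge-items parameter fixed.

| Result | Ratio | Budgets | Elements held | Queries per element |
|---|---|---|---|---|
| QuickPrune [1] | $\le\gamma^6/6$; $\frac1{24}-\varepsilon$ at $\gamma=1$ | range | $O(K\log r\log n)$ | $O(\log r)$ |
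| Hajiaghayi et al. [3] | $\frac12-\varepsilon$, only for $\gamma=1$ | one, known | $O(K)$ | $O(1)$ |
| **Theorem 1** | $(1-\varepsilon)\frac{\gamma}{1+\gamma}$ | range | $O(K)$ | $\operatorname{polylog}K$ |
| **Theorem 1, light version** | $(1-\varepsilon)\frac{\gamma}{2+\gamma}$ | range | $O(K)$ | $O(\log r)$ |
| **Theorem 3** | $\frac{\gamma}{1+\gamma}+\varepsilon$ | one, known | $\Omega(n)$ required | unlimited |

We also replace the no-huge-items assumption by a weaker one, which bounds the growth of the optimum over the budget range. Some such bound is necessary (Proposition 3).

The optimal ratio uses more queries per element than QuickPrune does, while the light version matches its query bound up to a constant factor. The hidden constants, including the exponent in $\operatorname{polylog}K$, grow very quickly with $1/\varepsilon$. We make no claim of practical efficiency.

**Organization.** Sections 1.1 and 1.2 cover earlier work and notation. Section 2 presents the algorithm and proves Theorem 1. Section 3 proves the matching limits, and Section 4 lists open problems. The supporting lemmas and propositions are proved in the appendices.

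### 1.1 Related Work

**Pruning with guarantees.** The problem and its first guarantee are due to [1]. Kuhnle [2] studies pruning with repeated access to the ground set. He shows that polynomially many queries cannot give a ratio above $1-e^{-\gamma}$, a bound that greedy attains for size constraints when $\gamma=1$. Since $\gamma/(1+\gamma)<1-e^{-\gamma}$, the one-pass threshold is strictly below this bound for every $\gamma$.

**Streaming with one budget.** For submodular $f$ and a size constraint, threshold sieves give $1/2-\varepsilon$ [5]. Feldman, Norouzi-Fard, Svensson and Zenklusen [4] proved that $1/2$ is optimal. For a knapsack constraint, the ratios $0.363-\varepsilon$ [6] and $2/5-\varepsilon$ [7] were followed by the $1/2-\varepsilon$ of Hajiaghayi, Mittal and Monemizadeh [3, Theorem 1.8], the closest result to ours.

Their theorem requires $\gamma=1$ and one capacity known in advance. In that case its resource bounds are finer than ours, since its memory is linear in the largest size of a feasible set. Running it on a grid of capacities does not preserve its ratio over a range, because $f_\kappa(\mathcal U)$ can jump between grid points. Elenberg et al. [10] treat a different notion of weak submodularity in randomly ordered streams.

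**Techniques.** We use several known ideas:

- thresholds and geometric guesses of the optimum [5, 6];
- branching on the guessed gain of an optimal element [8];
- completing a partial solution with one last element [9];
- estimating the optimum by a variant of the acceptance rule of [1];
- keeping checkpoints and merging redundant ones, as in sliding-window algorithms [11, 12].

Our hard instance modifies the coverage functions of [4]. The main new steps are the balancing argument in Proposition 1, the cost-preserving substitutes in Proposition 2, and the hidden increase of marginal gains in Section 3.

### 1.2 Preliminaries and Notation

Write $\Delta(X|S)=f(S\cup X)-f(S)$. A monotone function $f$ is *$\gamma$-submodular*, for $\gamma\in(0,1]$, if $\gamma\Delta(x|Y)\le\Delta(x|S)$ whenever $S\subseteq Y$ and $x\notin Y$. We assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ implies the same ratio for a nonnegative $f$. We also assume $\kappa_{\min}\ge c_{\min}$, since smaller budgets admit only the empty set.

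The *price* of $X$ given $S$ is
$$\pi(X|S)=\gamma\max_{S\subseteq Y\subseteq\mathcal U}\Delta(X|Y).$$
Prices behave like submodular marginal gains. By working with them, we lose the factor $\gamma$ only once.

**Lemma 1.** The price $\pi(X|S)$ is nondecreasing in $X$ and nonincreasing in $S$. Moreover,
$$\pi(X|S)\le\Delta(X|S),\qquad f(X\cup S)\le f(S)+\pi(X|S)/\gamma,$$
$$\pi(X\cup X'|S)\le\pi(X|S)+\pi(X'|S\cup X).$$

**Fact 1.** A set of cost at most $2s$, whose elements each cost at most $s$, can be split into three sets of cost at most $s$.

To see this, fill bins in order. Any two consecutive bins together cost more than $s$.

## 2 TIGHTPRUNE: A PRUNING ALGORITHM WITH THE OPTIMAL RATIO

Section 2.1 gives an algorithm for one narrow interval of budgets and one target value. Section 2.2 combines copies of it into the main algorithm, TightPrune. We make one assumption on the instance.

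**Assumption 1 (Bounded growth).** A number $\Lambda\ge1$ is given such that $f_{\kappa_{\max}}(\mathcal U)\le\Lambda f_{\kappa_{\min}}(\mathcal U)$.

**Theorem 1.** Let $\varepsilon,\gamma_0\in(0,1]$, let $f$ be $\gamma$-submodular for some $\gamma\ge\gamma_0$, and let Assumption 1 hold. Given $\varepsilon,\gamma_0,\Lambda,c_{\min}$ and the budget range, TightPrune makes one deterministic pass and returns $\mathcal U'$ with
$$f_\kappa(\mathcal U')\ge(1-\varepsilon)\frac{\gamma}{1+\gamma}\,f_\kappa(\mathcal U)\qquad\text{for all }\kappa\in[\kappa_{\min},\kappa_{\max}].$$
It holds $O_\varepsilon(K\log(2/\gamma_0)+\log\Lambda)$ elements at all times, and makes at most $\log(2/\gamma_0)\,(2+\log K)^{O_\varepsilon(1)}$ queries per element.

Its light version has ratio $(1-\varepsilon)\gamma/(2+\gamma)$ and the same size bound. It makes $O_\varepsilon(\log(2/\gamma_0)\log r)$ queries per element.

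The no-huge-items assumption of [1], with parameter $\eta\le1/2$, says that each budget $\kappa$ in the range has an optimal solution whose elements cost at most $(1-\eta)\kappa$. By Fact 1 and Lemma 1, it implies $f_\kappa(\mathcal U)\le(3/\gamma)f_{(1-\eta)\kappa}(\mathcal U)$. Iterating gives Assumption 1 with $\Lambda=(3/\gamma_0)^{\lceil\eta^{-1}\ln r\rceil}$. Since $r\le2K$, the entries in the table follow.

Throughout, let
$$m=\lceil100/\varepsilon\rceil,\qquad\theta=1/m,\qquad\delta=\theta^8,\qquad h=\theta^{3m}.$$
Put $\beta=1$ for the main version and $\beta=2$ for the light version.

### 2.1 Pruning for a Single Scale

TightPrune-Single takes a scale $\tau\ge c_{\min}$ and a target $T>0$. It receives only elements of cost at most $\tau$. To describe and analyze it, we rescale so that $\tau=T=1$.

Let $\mathcal G$ consist of the numbers $\delta(1+\theta)^i$, $i\ge0$, up to the first one that is at least $1/h$. Then $|\mathcal G|+1\le m^3$. A *rule* has a cap $s\in\{h,2h,\dots,1\}$ and is of one of two kinds. Given a current set $S$:

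- the *gain rule* $(s,\mu)$, with $\mu\in\{\delta,2\delta,\dots,1\}$, accepts $e$ if $c(e)\le s$ and $\Delta(e|S)\ge\mu$;
- the *density rule* $(s,\lambda)$, with $\lambda\in\mathcal G$, accepts $e$ if $c(e)\le s$ and $\Delta(e|S)\ge\lambda c(e)$.

A *schedule* is a sequence of at most $1/\delta$ rules. Its *sieve* starts with $S=\emptyset$ and adds every element accepted by the current rule. Once $f(S)$ has risen by at least $\delta$ under this rule, the sieve moves to the next rule. After the last rule it stops.

> **Algorithm 1: TightPrune-Single$(\tau,T)$**
>
> 1. Run the sieve of every schedule.
> 2. For $j=2,\dots,m$, run the procedure $\mathrm{Mimic}_j$ of Proposition 2 on the elements of cost at least $\sigma_j=\theta^{2j-2}/2$. Use the integer costs $\hat c(e)=\lceil m\,c(e)/c_{\min}\rceil$. The light version omits this step.
> 3. Return all elements held.

**Theorem 2.** Let $\tau\le\kappa<(1+\theta^2)\tau$. Suppose that $O\subseteq\mathcal U$ satisfies $c(O)\le\kappa$, that $f(o)<T$ for all $o\in O$, and that
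$$f(O)\ge\Big(1+\frac{\beta+19\theta}{\gamma}\Big)T.\tag{1}$$
If Algorithm 1 receives every element of $O$ of cost at most $\tau$, then its output contains a set of cost at most $\kappa$ and value at least $T$.

The algorithm holds $O_\varepsilon(\tau/c_{\min})$ elements. It makes $(2+\log(\tau/c_{\min}))^{O_\varepsilon(1)}$ queries per element, or $O_\varepsilon(1)$ in the light version.

#### 2.1.1 Proof of Theorem 2

The proofs of the auxiliary statements are in Appendix A.

The final set of a sieve that has stopped is a *node*. A node comes with its schedule and its completion time, and the empty schedule gives the node $\emptyset$. A node $S$ is *open* if $f(S)<1$, and *full* otherwise. The schedule of an open node has fewer than $1/\delta$ rules, so any rule can be appended to it. A node *precedes* a set $X$ if all elements of $X$ are received after its completion.

The plan is to follow $O$ through the stream and extend a node as we go. Its gain should cover the price of the elements of $O$ that have passed, and its cost should track their cost. For one element, a gain rule suffices.

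**Lemma 2.** Let an open node $S$ precede an element $o$. There is a node $S'\supseteq S$, completed no later than the arrival of $o$, with
$$c(S')\le c(S)+c(o)+h,\qquad f(S')\ge\min\{1,\ f(S+o)-\delta\}.$$

For a set of elements, we repeat a density rule. Let an open node $S$ precede a nonempty set $X$ whose elements cost at most $s$. Appending copies of $(s,\lambda)$ gives nodes $S=S_0\subset S_1\subset\cdots$. Keep those completed by the last arrival in $X$, and stop at the first full one. We call $S_0,\dots,S_k$ the *run* of this rule over $X$.

**Lemma 3.** For $1\le i\le k$,
$$c(S_i)-c(S)\le\min\Big\{\frac{f(S_i)-f(S)}{\lambda},\ \frac{f(S_{i-1})-f(S)+\delta}{\lambda}+s\Big\}.$$
If $S_k$ is open, then $\pi(X|S_k)\le\lambda c(X)+\delta$.

A small change of $\lambda$ can change a run completely, so no threshold need spend about $c(X)$. However, we can choose between underspending and overspending at almost the same density.

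**Lemma 4.** Let an open node $S$ precede a nonempty set $X$. Let $y\le1$ be $c(X)$ rounded up to a multiple of $h$. One of the following holds.

**(a)** Some full node has cost at most $c(S)+(m+2)y$.

**(b)** $\pi(X|S)\le4\delta$.

**(c)** There is $\lambda\in\mathcal G$ with $\pi(X|S)\le2\lambda y+\delta$. There are also open nodes $S^-,S^+\supseteq S$, completed by the last arrival in $X$, and numbers $0\le x^-\le y\le x^+\le(m+2)y$, such that
$$c(S^\pm)-c(S)\le x^\pm,\qquad f(S^\pm)-f(S)\ge\frac{\lambda x^\pm}{1+\theta},\qquad\pi(X|S^\pm)\le\lambda(y+\theta x^\pm)+\delta.$$

Let $R_i$ be the cost of $O$ without its $i$ most expensive elements. Balancing the two choices in (c) settles the case in which the cost of $O$ is spread over many elements.

**Proposition 1.** Under the hypotheses of Theorem 2, if $R_i>\theta^{2i}$ for all $1\le i\le m$, then some full node has cost at most $c(O)$.

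Otherwise a few elements carry almost all of the cost. The remaining elements may be valuable, yet so cheap that the error $h$ in Lemma 2 cannot be absorbed. We then need substitutes whose total cost does not increase.

Define the *level* $\operatorname{lev}(e|S)=\min\{\lfloor\Delta(e|S)/\delta\rfloor,1/\delta\}$. A sequence $(e_1,\dots,e_j)$ *mimics* a $j$-element set $X$ over $S$ if $\sum_i\hat c(e_i)\le\hat c(X)$ and $X$ has an ordering $a_1,\dots,a_j$ with
$$\operatorname{lev}(e_i\,|\,S+e_1+\dots+e_{i-1})=\operatorname{lev}(a_i\,|\,S+e_1+\dots+e_{i-1})\qquad(1\le i\le j).$$

**Proposition 2.** Let $j\le m$, and let the costs $\hat c$ be integers in $[1,B]$. A deterministic one-pass procedure $\mathrm{Mimic}_j$ maintains a list of sequences such that every $j$-element set of received elements is mimicked over $\emptyset$ by one of them. The number of elements held and the number of queries per element are both $(2+\log B)^{O_\varepsilon(1)}$.

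*Proof of Theorem 2.* By Proposition 1, we may assume that there is a least $j\in\{1,\dots,m\}$ with $R_j\le\theta^{2j}$. Let $H$ consist of the $j$ most expensive elements of $O$, and let $D=O\setminus H$.

We first deal with $D$. If $D=\emptyset$, put $A=\emptyset$. Otherwise, let $A$ be the last node of the run from $\emptyset$ over $D$, with $s=\theta^{2j}$ and with $\lambda\in\mathcal G\cap[\theta^{1-2j},(1+\theta)\theta^{1-2j}]$. Lemma 3 gives $c(A)\le2\theta^{2j-1}<1$. If $A$ is full, we are done. Otherwise $\pi(D|A)\le2\theta$. By Lemma 1 and (1), every set $E$ then satisfies
$$\pi(H|E)\le\beta+m\delta\quad\Longrightarrow\quad f(E\cup A)\ge f(O)-\frac{\beta+m\delta+2\theta}{\gamma}\ge1.\tag{2}$$

If $j=1$, then $\pi(H|\emptyset)<1$, and (2) with $E=\emptyset$ finishes the proof.

Let $j\ge2$. Then $R_1>\theta^2$, so every element of $O$ costs less than $1$ and is received. Each element of $H$ costs at least $R_{j-1}-R_j\ge\sigma_j$. Also $\sigma_j\ge c(A)+mh$.

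List $H$ as $o_1,\dots,o_j$ in order of arrival. Starting from $S_0=\emptyset$, apply Lemma 2 successively to $o_1,\dots,o_{j-1}$, obtaining $S_1,\dots,S_{j-1}$. If a full node appears, it costs at most $c(H)-c(o_j)+mh\le c(O)$, and we are done. Otherwise $\Delta(o_i|S_{i-1})\le f(S_i)-f(S_{i-1})+\delta$ for each $i<j$. Summing gives
$$\pi(H-o_j\,|\,S_{j-2})\le1+m\delta.\tag{3}$$

*Case 1: $D=\emptyset$.* By (1) and (3), $f(S_{j-2}+o_j)\ge f(O)-(1+m\delta)/\gamma\ge1+\delta$. Lemma 2, applied to $S_{j-2}$ and $o_j$, gives a full node. Its cost is at most $c(H)-c(o_{j-1})+mh\le c(O)$.

*Case 2: $D\ne\emptyset$, light version.* By (3) and $f(o_j)<1$, we have $\pi(H|S_{j-1})\le2+m\delta$. By (2), $S_{j-1}\cup A$ has value at least $1$. Its cost is at most $c(H)-\sigma_j+mh+c(A)\le c(O)$.

*Case 3: $D\ne\emptyset$, main version.* Let $(e_1,\dots,e_j)$ be a stored sequence that mimics $H$, with corresponding ordering $a_1,\dots,a_j$. Write $E_i=\{e_1,\dots,e_i\}$. By the definition of $\hat c$, and because $c(D)\ge c_{\min}$,
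$$\sum_{i=1}^jc(e_i)\le c(H)+c_{\min}\le c(O).$$
If $f(E_j)\ge1$, we are done. Otherwise all the levels involved are below $1/\delta$, so $\Delta(a_i|E_{i-1})\le\Delta(e_i|E_{i-1})+\delta$. Hence $\pi(H|E_{j-1})\le1+m\delta$. By (2), $E_{j-1}\cup A$ has value at least $1$. Its cost is at most $c(O)-c(e_j)+c(A)\le c(O)$, since $c(e_j)\ge\sigma_j$.

It remains to count resources. There are $O_\varepsilon(1)$ sieves, each making at most one query per element. Under one rule, a sieve adds cost at most $2$, since $\lambda\ge\delta$. So each sieve holds $O_\varepsil(\tau/c_{\min})$ elements. For Step 2, apply Proposition 2 with $B=\lceil m\tau/c_{\min}\rceil$, and note that any fixed power of $2+\log B$ is $O(B)$. ∎

### 2.2 The Pruning Algorithm: TightPrune

The main algorithm uses the scales $\mathcal B=\{\kappa_{\min}(1+\theta^2)^i: i\ge0\}\cap[\kappa_{\min},\kappa_{\max}]$. At each scale, a rough estimate $v_\tau$ of the optimum determines which targets are worth trying. The algorithm also keeps a few cheap elements of high value.

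> **Algorithm 2: TightPrune**
>
> Initialize $v_\tau=0$ and $Z_\tau=\emptyset$ for each $\tau\in\mathcal B$. For each arriving $e$ with $c(e)\le\kappa_{\max}$:
>
> 1. Let $M$ be the largest singleton value among the elements processed so far, including $e$. For each integer power $T$ of $1+\theta$ with $T\ge\gamma_0M/(4\Lambda)$, keep a cheapest processed element with value in $[T,(1+\theta)T)$.
> 2. For each $\tau\in\mathcal B$ with $c(e)\le\tau$:
>    - If $\Delta(e|Z_\tau)>v_\tau c(e)/\tau$, add $e$ to $Z_\tau$.
>    - If $f(Z_\tau)>2v_\tau$, set $v_\tau\gets f(Z_\tau)$ and then $Z_\tau\gets\emptyset$.
>    - Maintain one copy of Algorithm 1 with parameters $(\tau,T)$ for each integer power $T$ of $1+\theta$ in $[\gamma_0^2v_\tau/16,\ 6v_\tau/\theta]$. Start and delete copies as this interval moves.
>    - Pass $e$ to these copies.
>
> Return all elements held.

**Lemma 5.** Between arrivals, $c(Z_\tau)\le2\tau$ and $v_\tau\le4f_\tau(\mathcal U)/\gamma$. If $X$ is a set of processed elements, each of cost at most $\tau$, and $c(X)\le2\tau$, then $\pi(X|\emptyset)\le6v_\tau$.

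*Proof of Theorem 1.* Fix $\kappa$ in the range, and choose $\tau\in\mathcal B$ with $\tau\le\kappa<(1+\theta^2)\tau$. Let $O$ be optimal for $\kappa$. We may assume $f(O)>0$. Let $T$ be the largest integer power of $1+\theta$ with
$$\gamma f(O)\ge(\gamma+\beta+20\theta)T.\tag{4}$$
Then $T\ge(1-21\theta)\frac{\gamma}{\gamma+\beta}f(O)$, and in particular $T\ge\gamma f(O)/4$. It suffices to show that $f_\kappa(\mathcal U')\ge T$.

Assumption 1 gives $f(O)\ge M/\Lambda$, so $T\ge\gamma_0M/(4\Lambda)$ at all times. If some $o\in O$ has $f(o)\ge T$, then Step 1 keeps an element of value at least $T$ and cost at most $c(o)$. So assume that $f(o)<T$ for all $o\in O$.

Let $v$ be the final value of $v_\tau$. At most one element of $O$ costs more than $\tau$, so Lemmas 1 and 5 give
$$\gamma f(O)\le\pi(O|\emptyset)\le6v+T.$$
Together with (4), this yields $T\le6v/\theta$. Also $T\ge\gamma f_\tau(\mathcal U)/4\ge\gamma_0^2v/16$. Since $v_\tau$ never decreases, the copy $(\tau,T)$ is started at some point and is never deleted.

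Let $O_0$ be the set of elements of $O$ of cost at most $\tau$ that this copy does not receive. Their processing ended while $6v_\tau<\theta T$, so $\pi(O_0|\emptyset)\le\theta T$. Thus $f(O\setminus O_0)\ge f(O)-\theta T/\gamma$, and $O\setminus O_0$ satisfies (1). Theorem 2 gives the required set.

Step 1 holds $O_\varepsilon(\log(2\Lambda/\gamma_0))$ elements. There are $O_\varepsilon(\log r)$ scales, each with $O_\varepsilon(\log(2/\gamma_0))$ copies. Finally, $\sum_{\tau\in\mathcal B}\tau/c_{\min}=O_\varepsilon(K)$. The resource bounds follow from Theorem 2 and Lemma 5. ∎

## 3 LIMITS OF ONE-PASS PRUNING

The ratio in Theorem 1 cannot be improved, even for unit costs and a single budget. The algorithm below may remember all oracle answers and use unlimited time. Only the number of elements that it holds is restricted. Lemma 6 and Proposition 3 are proved in Appendix B.

**Theorem 3.** For all $\gamma,\varepsilon\in(0,1]$, there is an integer $k\ge2$ with the following property. Let $n$ be a multiple of $k$. For every randomized one-pass pruning algorithm that holds at most $\varepsilon n/(4k^2)$ elements between arrivals, there is a $\gamma$-submodular instance with $n$ elements, unit costs and positive optimum on which
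$$\mathbb E[f_k(\mathcal U')]\le\Big(\frac{\gamma}{1+\gamma}+\varepsilon\Big)f_k(\mathcal U).$$

As in [4], the stream consists of blocks $W_1,\dots,W_k$ of equal size, and each block $W_i$ contains a hidden element $o_i$. Each other element covers a fraction of the weight of its own block and of all later blocks. We add one feature: a hidden element on its own shows only a $\gamma$ fraction of its weight.

Fix $\nu\in(0,1)$ and an integer $P\ge2$, and let $k=P^2$. Define
$$\rho_u=\big(1-u(1-\nu^{1+\gamma})/P\big)^{1/(1+\gamma)}\qquad(0\le u\le P).$$
*Phase* $u$ consists of the indices $(u-1)P<i\le uP$. Each has weight $w_i=(\rho_{u-1}-\rho_u)/P$. Put $w_{k+1}=\nu$, so that the weights sum to $1$. For $i\le k$, let $t_i=\sum_{l\ge i}w_l$ and $p_i=\gamma w_i/t_i$.

For a set $S$, define
$$Q_i(S)=\prod_{l\le\min\{i,k\}}(1-p_l)^{|S\cap(W_l-o_l)|}.$$
Let $z_i(S)=0$ if $o_i\notin S$. Let $z_i(S)=\gamma$ if $o_i$ is the earliest hidden element of its phase in $S$, and let $z_i(S)=1$ otherwise. With $z_{k+1}=0$, set
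$$f(S)=\sum_{i=1}^{k+1}w_i\big(1-(1-z_i(S))\,Q_i(S)\big).$$
Let $g$ be the function with no hidden elements: all $z_i$ are $0$, and the exponents are $|S\cap W_l|$.

**Lemma 6.**

**(a)** The function $f$ is monotone and $\gamma$-submodular, with $f(\emptyset)=0$ and $f\le1$. Also $f(\{o_1,\dots,o_k\})\ge(1-\nu)(1-1/P)$.

**(b)** If $S\subseteq W_1\cup\dots\cup W_l$ contains none of $o_1,\dots,o_{l-1}$, then $f(S)=g(S)$.

**(c)** For fixed $\gamma,\nu$ and $P\to\infty$, we have $\max_{|S|\le k}g(S)\le\gamma/(1+\gamma)+\nu+o(1)$, uniformly in $n$.

*Proof of Theorem 3.* Write $\alpha=\gamma/(1+\gamma)$. Choose $\nu$ and $P$ so that $f_k(\mathcal U)\ge1-\varepsilon/4$, and so that $g(S)\le\alpha+\varepsilon/4$ whenever $|S|\le k$. Draw each $o_i$ uniformly from $W_i$.

Fix the random bits of the algorithm and run it on $g$. Let $Y_l$ be the set held at the end of block $l$. These sets do not depend on the hidden elements. So, with probability at least $1-\varepsilon/4$, we have $o_l\notin Y_l$ for every $l$.

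On this event, no query made during block $l$ contains an earlier hidden element. By Lemma 6(b) and induction over the queries, the executions on $f$ and $g$ coincide. The output contains no hidden element, so $f_k(\mathcal U')\le\alpha+\varepsilon/4$.

Since $f\le1$, it follows that
$$\mathbb E[f_k(\mathcal U')]\le\alpha+\varepsilon/2\le(\alpha+\varepsilon)(1-\varepsilon/4).$$
Some fixed choice of hidden elements satisfies the same bound. ∎

Both terms in the size bound of Theorem 1 are needed as well, with any number of passes.

**Proposition 3.** Fix $\alpha\in(0,1]$. There are modular instances with $\Lambda=1$ on which ratio $\alpha$ requires $|\mathcal U'|\ge\alpha K$. There are also modular instances with $K<2$ and arbitrarily large $\Lambda$ on which it requires $|\mathcal U'|\ge1+\log\Lambda/\log(2/\alpha)$.

## 4 CONCLUDING REMARKS AND FUTURE DIRECTIONS

One-pass pruning of $\gamma$-submodular functions has optimal ratio $\gamma/(1+\gamma)$. For fixed $\varepsilon$ and $\gamma$, the worst-case number of elements needed is $\Theta(K+\log\Lambda)$. In particular, serving a whole range of knapsack budgets loses nothing in the ratio compared with serving one size constraint.

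Three questions remain. Can the dependence on $1/\varepsilon$ be made polynomial? Can the optimal ratio be reached with $O_\varepsilon(\log r)$ queries per element? For $\gamma<1$, does Theorem 3 extend to algorithms whose memory is measured in bits and which may query discarded elements?

## A Proofs for Sections 1.2 and 2

### A.1 Lemmas 1–5

*Proof of Lemma 1.* Let $Y\supseteq S$, and add the elements of $X$ one at a time to both $S$ and $Y$. Comparing the increments gives $\gamma\Delta(X|Y)\le\Delta(X|S)$, which is the first inequality. The second follows by taking $Y=S$ in the definition. The third follows from $\Delta(X\cup X'|Y)=\Delta(X|Y)+\Delta(X'|Y\cup X)$. The monotonicity claims are immediate. ∎

*Proof of Lemma 2.* If $\Delta(o|S)<\delta$, take $S'=S$. Otherwise, append the gain rule with the least cap $s\ge c(o)$ and the largest available $\mu\le\Delta(o|S)$. It accepts exactly one element, either $o$ or an earlier one. Either $\mu=1$ or $\mu>\Delta(o|S)-\delta$. ∎

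*Proof of Lemma 3.* Each accepted element gains at least $\lambda$ times its cost, which gives the first cost bound. Just before the last element of $S_i$ is added, the value is below $f(S_{i-1})+\delta$. This gives the second.

Suppose $S_k$ is open, and append one more copy of the rule. After the last arrival in $X$, that sieve holds a set $S_k\cup F$ with $\Delta(F|S_k)<\delta$. Each $o\in X$ either belongs to this set or had gain below $\lambda c(o)$ with respect to a subset of it. Hence
$$\pi(X|S_k)\le\pi(F|S_k)+\pi(X|S_k\cup F)\le\delta+\lambda c(X).\qquad∎$$

*Proof of Lemma 4.* Call $\lambda\in\mathcal G$ *admissible* if $\lambda y\ge\delta$. For each admissible $\lambda$, consider the run of $(y,\lambda)$ over $X$. The *gain* of a node $S'$ is $f(S')-f(S)$. Let $G(\lambda)$ be the gain of the last node of the run.

Suppose some run has a full node whose predecessor has gain below $m\lambda y$. Then Lemma 3 gives (a). Assume from now on that this does not happen.

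Call $\lambda$ *rich* if $G(\lambda)\ge\lambda y$. If $\lambda$ is not rich, its run ends in an open node, so Lemmas 1 and 3 give
$$\pi(X|S)\le G(\lambda)+\lambda y+\delta\le2\lambda y+\delta.\tag{5}$$

The largest $\lambda$ has $\lambda y\ge1$. By our assumption its run has no full node, so it is not rich. The smallest admissible $\lambda$ has $\lambda y\le(1+\theta)\delta$. If it is not rich, then (5) gives (b).

Otherwise there are admissible $\lambda'=\lambda/(1+\theta)$ and $\lambda$ such that $\lambda'$ is rich and $\lambda$ is not. Let $S^-$ be the last node of the $\lambda$-run, and put $x^-=G(\lambda)/\lambda$. Lemma 3 gives the three required inequalities.

If $G(\lambda')<m\lambda'y$, let $S^+$ be the last node of the $\lambda'$-run, and put $x^+=G(\lambda')/\lambda'$. This node is open, and Lemma 3 applies again.

Otherwise, let $S^+$ be the first node of the $\lambda'$-run with gain at least $m\lambda'y$. It is open by our assumption. Put
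$$x^+=\min\{(f(S^+)-f(S))/\lambda',\ (m+2)y\}.$$
The gain bound holds by definition, and the cost bound follows from Lemma 3. Since $\theta x^+\ge y$, the price bound follows from (5). ∎

*Proof of Lemma 5.* We omit the subscript $\tau$. Between arrivals, either $v=0$ and $Z=\emptyset$, or $v>0$ and $v\,c(Z)/\tau\le f(Z)\le2v$. Thus $c(Z)\le2\tau$.

At a reset, $Z$ has one additional element. By Fact 1, it splits into four sets of cost at most $\tau$. Lemma 1 then gives $v\le4f_\tau(\mathcal U)/\gamma$.

Let $\hat Z$ consist of all elements ever added to $Z$. The value of $v$ at least doubles at each reset, and the current set has value at most $2v$. Hence
$$\pi(\hat Z|\emptyset)\le2v+(v+v/2+\cdots)=4v.$$
Each element of $X\setminus\hat Z$ failed the acceptance test against a subset of $\hat Z$, so $\pi(X|\hat Z)\le v\,c(X)/\tau\le2v$. Adding the two bounds proves the claim. ∎

### A.2 Proof of Proposition 1

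Since $R_1>\theta^2$, every element of $O$ costs less than $1$ and is received. Let $R=R_m>\theta^{2m}$ and $q=\theta^6R$. Then $h\le q\le1/2$.

**Blocks.** Call an element of $O$ *heavy* if it costs more than $q$, and *small* otherwise. Partition $O$, in order of arrival, into blocks. Each heavy element forms its own block. Each maximal stretch of small elements is packed greedily into consecutive blocks of cost at most $q$.

There are at most $m+m^6$ heavy elements. The small elements cost at most $R+mq\le2R$ in total, and two consecutive blocks of one stretch cost more than $q$. So the number $N$ of blocks satisfies
$$N\le4m^6+2(m+m^6)+1\le7m^6.$$
In particular, $N\delta\le7\theta^2$ and $Nh\le\theta^2R$.

Give a block $X$ the weight $w(X)=\min\{c(X),\theta R\}$. The total weight is at least $R$. This is clear if $m$ elements each cost at least $\theta R$. Otherwise, every element outside the $m$ most expensive ones lies in a block whose weight equals its cost.

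**Following $O$.** Start at the node $S=\emptyset$, with a balance $\phi_\lambda=0$ for each $\lambda\in\mathcal G$. Process the blocks $X$ in order as follows, and stop as soon as $S$ is full.

1. If the total weight skipped so far is below $\theta R$, and $\pi(X|S)\le8w(X)/R+4\delta$, *skip* $X$. Otherwise *serve* it by Step 2 or Step 3.
2. If $X$ is a heavy element, move to the node given by Lemma 2.
3. Otherwise apply Lemma 4, noting that $y\le2q$. In case (a), move to the full node. In case (c), move to $S^+$ if $\phi_\lambda<2q$ and to $S^-$ otherwise. Then add $x-y$ to $\phi_\lambda$, where $x$ is the corresponding $x^\pm$. In case (b), do nothing.

While the current node is open, it precedes all unprocessed blocks. The choice in Step 3 ensures that $0\le\phi_\lambda\le2(m+2)q$ at all times.

Let $\sum'$ denote a sum over the blocks served by case (c) so far. Nonnegativity of the balances gives
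$$\sum\nolimits'\lambda y\le\sum\nolimits'\lambda x\le(1+\theta)\sum\nolimits'(\text{increase of }f).\tag{6}$$

**The process reaches a full node.** Suppose that it ends at an open node $S$. The skipped weight is below $2\theta R$. So the skipped blocks have total price at most $16\theta$, plus $4\delta$ per block. By Lemma 2, Lemma 4 and (6), the served blocks have total price at most $(1+\theta)^2f(S)$, plus $4\delta$ per block. Therefore
$$\pi(O|S)\le(1+\theta)^2+16\theta+4N\delta\le1+19\theta.$$
Lemma 1 gives $f(O)<1+(1+19\theta)/\gamma$, which contradicts (1).

**Blocks of total weight at least $\theta R$ are never served.** This is immediate if the skipped weight reaches $\theta R$, so suppose that it does not. Then each served block had $\pi(X|S)>8w(X)/R+4\delta$ when it was processed. In particular, case (b) never occurred.

Consider a served block other than the last. Put $p(X)=\Delta(X|S)$ if it is heavy, and $p(X)=\lambda y$ otherwise. In both cases $\pi(X|S)\le2p(X)+\delta$, so $p(X)>4w(X)/R$. Lemma 2 and (6) give
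$$\sum p(X)\le1+\theta+N\delta<2.$$
These blocks therefore weigh less than $R/2$ in total. The last served block weighs at most $\theta R$. So the unserved weight is at least $R/2-\theta R\ge\theta R$.

**The cost of the full node.** A served block adds cost at most $c(X)+h$ plus the change that it makes to a balance. The only exception is a final use of case (a), which adds at most $2(m+2)q$. The served blocks cost at most $c(O)-\theta R$ in total. Hence the full node costs at most
$$c(O)-\theta R+Nh+2(|\mathcal G|+1)(m+2)q\le c(O)-\theta R+4\theta^2R\le c(O).\qquad∎$$

### A.3 Proof of Proposition 2

In this proof, cost means $\hat c$, and $b=1/\delta+1$ is the number of levels. We construct a procedure $\mathrm{Mimic}_j(S)$ for any held base set $S$, by induction on $j$. It may be started at any time. Its list mimics, over $S$, every $j$-element set received since it was started. The proposition is the case $S=\emptyset$.

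$\mathrm{Mimic}_1(S)$ keeps, for each level $\ell$, a cheapest received element with $\operatorname{lev}(e|S)=\ell$. Let $v_\ell$ be its cost, or $B+1$ if there is none.

For $j\ge2$, the procedure runs $\mathrm{Mimic}_i(S)$ for all $i<j$. It also maintains the following structures.

**Snapshots.** A *snapshot* is taken between two arrivals. For every $i<j$, it copies each sequence $E$ in the list of $\mathrm{Mimic}_i(S)$ and starts $\mathrm{Mimic}_{j-i}(S\cup E)$. While the snapshot is retained, it contributes to our list all concatenations of $E$ with a sequence from that procedure.

By induction, a snapshot mimics a $j$-element set $X$ in either of two situations.

- **(S1)** Some, but not all, elements of $X$ arrived before the snapshot.
- **(S2)** All of $X$ arrives afterwards, and some $a\in X$ has $\hat c(a)\ge v_{\operatorname{lev}(a|S)}$ at the time of the snapshot.

In (S2), the stored cheapest element mimics $\{a\}$, and the procedure started from it mimics $X-a$.

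The remaining construction is carried out separately for each of the $b^j$ *types* $(\ell_1,\dots,\ell_j)$. It handles the sets $X=\{a_1,\dots,a_j\}$ with $\operatorname{lev}(a_i|S)=\ell_i$. Let $V=\sum_iv_{\ell_i}$, which never increases. The *stamp* of an element is the value of $V$ just after it is processed. Stamps are integers in $[0,2^L)$, where $L$ is least with $2^L>j(B+1)$.

**Trees.** When a *tree* is started, it fixes the caps $s_i=v_{\ell_i}$. Its vertices carry sequences, and its root carries the empty sequence.

A vertex with a sequence $E$ of length less than $j-1$ may acquire one child for each pair $(i,\ell)$. The child appends to $E$ the first element, arriving after the vertex was created, that has cost at most $s_i$ and level $\ell$ over $S\cup E$.

A vertex with a sequence $E$ of length $j-1$ instead keeps one *leaf* for each level $\ell$. The leaf is a cheapest element of level $\ell$ over $S\cup E$ received since the vertex was created. The tree contributes to our list each such $E$ followed by each of its leaves.

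A tree has at most $n_0=(2jb)^j$ vertices and leaves. Its current *marks* are:

- the stamps of the elements that created its vertices;
- all sums of $j$ current leaf costs, with repetition allowed;
- the current value of $V$.

There are at most $n_1=n_0+n_0^j+1$ marks.

**Epochs.** The first element with a given stamp opens a *live epoch*, which comprises all elements with that stamp. The epoch takes snapshots just before and just after its first element. This is possible because we can compute the stamp of an element before passing it on. The epoch also starts a tree just after that element, so the caps of the tree sum to its stamp. These structures keep running after the epoch ends.

For a dyadic interval of integers $I\subseteq[0,2^L)$ with $|I|\ge2$, let $I^+$ and $I^-$ be its upper and lower halves. Define
$$W(I)=[\min I-j|I|,\ \max I^-].$$
After each arrival, apply the following operation for as long as possible.

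> **Merge.** Suppose that $I^-$ contains a live stamp, and that a live epoch with stamp in $I^+$ has a tree with no mark in $W(I)$. Replace all epochs with stamps in $I^-$ by one *closed epoch*. It retains only the two snapshots of the earliest replaced epoch, which keep running, and a frozen copy of that tree.

Each merge reduces the number of live epochs, so the repetition ends. Since $V$ is a mark, a merge can occur only when $V<\min I$. Thus no further stamps fall in $I^-$. Dyadic intervals are nested or disjoint, and $I^-$ contains a live stamp, so each earlier closed epoch is either wholly absorbed or untouched.

**Correctness.** Let $X=\{a_1,\dots,a_j\}$ be a received set of the given type. If $X$ meets two epochs, or contains the first element of an epoch, then (S1) applies. Otherwise $X$ lies within one epoch and arrives after its second snapshot. Unless (S2) applies, we have
$$\hat c(a_i)<v_{\ell_i}\quad\text{at that snapshot, for all }i.\tag{7}$$
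Then $V$ decreases within the epoch, so the epoch is closed. Let $I$ be the interval of the merge that formed it. By (7), $\hat c(X)$ is below the first stamp of the epoch. It is also at least the stamp of the last element of $X$. Hence $\hat c(X)\in I^-$.

Consider the frozen tree at the time of the merge. It was started before this epoch, and its caps sum to some $y\in I^+$. By (7), they satisfy $s_i\ge\hat c(a_i)$. None of its vertices was created during the epoch, because $I^-\subseteq W(I)$ contains no mark.

Fix $i$, and take the indices $i'\ne i$ in any order. Starting at the root, move from the current vertex $E$ to its child $(i',\operatorname{lev}(a_{i'}|S\cup E))$. Every vertex on this path existed before the epoch. Indeed, if $E$ did, then the required child was created no later than the arrival of $a_{i'}$, and it was not created during the epoch.

The last vertex on the path therefore saw $a_i$. It has a leaf with the same level as $a_i$ and with cost $u_i\le\hat c(a_i)$. The resulting sequence has the levels required to mimic $X$, and its cost is at most $y-s_i+u_i$.

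The sum $\sum_iu_i$ is a mark and is at most $\hat c(X)\le\max I^-$. Since $W(I)$ contains no mark,
$$\sum_iu_i<\min I-j|I|\le\hat c(X)-j|I|.$$
So some $i$ has $u_i<\hat c(a_i)-|I|\le s_i-|I|$. Its sequence costs less than $y-|I|<\min I\le\hat c(X)$, and thus mimics $X$.

**The number of epochs.** Suppose that no merge is possible. Say that $I$ is a *fork* of a live stamp $y$ if $y\in I^+$ and $I^-$ contains a live stamp. For each fork $I$, the tree of $y$ has a mark in $W(I)$.

Let $I_1\subset\dots\subset I_p$, with $p\ge2$, be distinct forks of $y$ whose windows contain the same mark $z$. Since $I_{p-1}\subseteq I_p^+$,
$$y-(j+1)|I_1|\le z<\min I_{p-1}\le y-|I_{p-1}|/2.$$
As $|I_{p-1}|\ge2^{p-2}|I_1|$, we get $2^{p-3}<j+1$, and so $p\le j+3$. Each live stamp therefore has at most $d=(j+3)n_1$ forks.

A live stamp is determined by the set of lengths of its forks. To recover it, descend from $[0,2^L)$. If only one half contains live stamps, enter that half. If both do, enter the upper half exactly when the current length belongs to the set. Hence there are at most $(L+1)^d$ live epochs.

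While the closed epoch formed for $I$ survives, $I^+$ contains a live stamp. To see this, consider a later merge, for an interval $J$, that removes live stamps from $I^+$. Either $J\subseteq I^+$, in which case a live stamp remains in $J^+$, or $I\subseteq J^-$, in which case the closed epoch is absorbed. Each live stamp lies in $L$ dyadic intervals of length at least two. So there are at most $(L+1)^{d+1}$ epochs in total, and at most one more during an arrival.

**Resources.** Let $N_j$ bound the number of sequences stored by $\mathrm{Mimic}_j(S)$, including partial sequences and those of all subprocedures. We may take $N_1=b$ and
$$N_j=\sum_{i<j}N_i+b^j\big((L+1)^{d+1}+1\big)\Big(n_0+2\sum_{i<j}N_i(1+N_{j-i})\Big).$$
The numbers $j$, $b$, $d$ and $n_0$ are bounded in terms of $\varepsilon$. By induction, $N_j\le(2+\log B)^{O_\varepsilon(1)}$. Each sequence has at most $j$ elements, and an arrival requires $O(N_j)$ level computations, all on held elements. ∎
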